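\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{{\bf x}}
\newcommand{\X}{{\bf X}}
\newcommand{\uu}{{\bf u}}
\newcommand{\PP}{\mathbb{P}}
\begin{document}

\noindent UNIFORM ESTIMATION OVER ARBITRARY SETS IN THE ADDITIVE REGRESSION MODEL, AND THE PRICE OF ADDITIVITY

\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

We study the uniform error in additive regression over an arbitrary compact set, such as a curve, a surface or a fractal. We obtain the law of the logarithm for the marginal integration estimator and, for components of any H\"older smoothness $\beta>0$, the exact minimax constant. On smooth sets both constants are determined by the ranks of the coordinate projections. On some sets no additive estimator of the additive regression function is asymptotically minimax. The loss is at most the factor $2^{1/(2\beta+1)}$, and this factor is the best one valid in all dimensions.

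\section{Introduction}

Consider independent copies $(\X_i,Y_i)$, $1\le i\le n$, of a random pair $(\X,Y)$ in $[0,1]^d\times\mathbb{R}$, $d\ge2$, whose regression function has the form
\begin{equation}\label{model}
m(\x)=E(Y\mid \X=\x)=\sum_{l=1}^d m_l(x_l).
\end{equation}
Under (\ref{model}), $m$ can be estimated at the univariate rate. The usual methods are splines \cite{Stone}, backfitting \cite{MLN} and marginal integration \cite{LN}, and each returns a sum of univariate estimates. Following \cite{EM,DM}, Debbarh \cite{Debbarh} obtained the limit of the normalized uniform error of marginal integration over a box. It is the sum of the $d$ univariate limits, because in a box the worst value of each coordinate can be chosen separately.

This is no longer possible when the covariate profiles of interest form a set $S$ on which the coordinates are tied together, such as a trajectory or a budget surface. We ask two questions. What replaces the sum? And is it still best to estimate $m$ by a sum of univariate estimates?

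Exact minimax constants in the uniform norm go back to \cite{Korostelev,Donoho}. We refer to \cite{Gaiffas} for univariate random designs, and to \cite{Bertin,BertinThesis} for anisotropic and additive functions on a cube in white noise. In model (\ref{model}), each component can be estimated to first order as well as if the others were known \cite{HKM}. Recent papers treat asymptotic equivalence \cite{JMR}, minimax rates under unknown designs \cite{FGL}, and Gumbel limits for single components \cite{KC}. For a Brownian motion, the effect of the index set on the modulus of continuity is described in \cite{KPX}. To our knowledge, neither question above has been considered.

Theorems \ref{th1} and \ref{th2} answer the first question for every compact set $S$ in the open cube. Theorem \ref{th3} answers the second in the negative, despite the oracle property of the components, and determines the largest possible loss.

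\section{Main results}

Fix a compact interval $J\subset(0,1)$ of positive length. Throughout, $S$ is a nonempty compact subset of $I=J^d$. It may depend on $n$, so our remainder terms are uniform in $S$.

Cut $[0,1]$ into $N$ equal intervals. For $A\subset\{1,\dots,d\}$, let $\pi_A(\x)$ be the list of the intervals containing $x_l$, $l\in A$, and write $t(A)=\sum_{l\in A}t_l$. A probability measure $\mu$ on $S$ and a vector $t\in[0,1]^d$ form an {\it admissible pair} if
$$\mu\{\pi_A=c\}\le N^{-t(A)}\quad\mbox{for all $A$ and all $c$.}$$
For $0<p<1$ and continuous positive functions $w_1,\dots,w_d$, set
\begin{equation}\label{D}
D_N(S;w,p)=\sup_{(\mu,t)\ {\rm admissible}}\ \int\sum_{l=1}^d w_l(x_l)\,t_l^{\,p}\,d\mu(\x).
\end{equation}
Its limit is computed for smooth sets in Section 3. For $S=I$ the limit is $\sum_l\max_J w_l$. We always take $N=\lceil 1/h\rceil$, where $h=h_n$ is the bandwidth, and we always assume\\[2mm]
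$(F.1)$ \ $\X$ has a continuous positive density $f$ on $[0,1]^d$, with marginals $f_l$.\\[2mm]
The first theorem uses four more conditions.\\[2mm]
$(M.1)$ \ $Y$ is bounded, and $H(\x)=E(Y^2\mid\X=\x)$ is continuous and positive.\\
$(H.1)$ \ $n^{c-1}\le h\le n^{-c}$ for some $c>0$ and all large $n$.\\
$(K.1)$ \ $K$ is H\"older continuous, has compact support, and $\int K=1$.\\
$(Q.1)$ \ $q_1,\dots,q_d$ are continuous densities on $\mathbb{R}$, supported in $J$.\\[2mm]
Put $K_h=h^{-1}K(\cdot/h)$, $q=\prod_l q_l$ and $q_{-l}=\prod_{j\ne l}q_j$. With $f$ known, the marginal integration estimator of \cite{Debbarh} is
$$\widehat m_{add}(\x)=\sum_{l=1}^d\int\widehat m_n(\x)\, q_{-l}(\x_{-l})\,d\x_{-l}-(d-1)\int\widehat m_n\, q,$$
where $\widehat m_n(\x)=n^{-1}\sum_{i}Y_if(\X_i)^{-1}\prod_{l}K_h(x_l-X_{i,l})$. Define
$$s_l^2(x_l)=\|K\|_2^2\int\frac{H(\x)}{f(\x)}\,q_{-l}^2(\x_{-l})\,d\x_{-l}.$$

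\begin{theorem}\label{th1}
If $(F.1)$, $(M.1)$, $(H.1)$, $(K.1)$ and $(Q.1)$ hold, then
$$\sqrt{\frac{nh}{2\log N}}\ \sup_{\x\in S}\pm\{\widehat m_{add}(\x)-E\widehat m_{add}(\x)\}-D_N(S;s,1/2)\stackrel{P}{\longrightarrow}0 .$$
\end{theorem}

We turn to optimal estimation. For $\beta>0$ and $\beta_0=\lceil\beta\rceil-1$, let $\Sigma(\beta,L)$ be the class of functions $g$ with $|g^{(\beta_0)}(u)-g^{(\beta_0)}(v)|\le L|u-v|^{\beta-\beta_0}$. For given positive constants $L_1,\dots,L_d,M,\sigma$, assume\\[2mm]
$(F.2)$ \ $m$ lies in the class $\mathcal F$ of sums (\ref{model}) with $m_l\in\Sigma(\beta,L_l)$, $|m_l|\le M$.\\
$(M.2)$ \ $Y-m(\X)$ is $\mathcal N(0,\sigma^2)$ and independent of $\X$.\\[2mm]
These constants and the marginals $f_l$ are taken as known. Let
$$R_n(S)=\inf_{\widehat m}\ \sup_{m\in\mathcal F}E\sup_{S}|\widehat m-m| .$$
Let $R_n^{add}(S)$ be the same infimum over {\it additive} estimators, that is, those of the form $\sum_l\widehat g_l(x_l)$. The $\widehat g_l$ need not be smooth, and they may depend on $S$ and on the whole sample in any way. In the next two theorems,
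$$\gamma=\frac{2\beta}{2\beta+1},\qquad h=\Big(\frac{\log n}{n}\Big)^{1/(2\beta+1)},\qquad\psi_n=h^\beta,$$
$$\tau_l^2(u)=\frac{2\sigma^2}{(2\beta+1)f_l(u)},\qquad w_l(u)=\varphi(0)\,L_l^{1-\gamma}\,\tau_l(u)^{\gamma},$$
where $\varphi$ is the extremal function of Fact 2 in the Appendix. When $f_l\equiv1$, $w_l$ is the univariate constant of Korostelev and Donoho.

\begin{theorem}\label{th2}
If $(F.1)$, $(F.2)$ and $(M.2)$ hold, then
$$R_n(S)=\psi_n\{D_N(S;w,\gamma/2)+o(1)\}.$$
\end{theorem}

\begin{theorem}\label{th3}
Assume $(F.1)$, $(F.2)$ and $(M.2)$.

{\rm(i)} There is an additive estimator $m^*$, which does not depend on $S$, such that
$$\sup_{m\in\mathcal F}E\sup_S|m^*-m|\le\psi_n\big\{2^{1/(2\beta+1)}D_N(S;w,\gamma/2)+o(1)\big\}.$$

{\rm(ii)} Let $d=2k$, $f_l\equiv1$ and $L_l=L$, so that all the $w_l$ equal one constant $w$. Let $S=S^+\cup S^-$, where
$$S^+=\{\x\in I:x_{k+1}=\dots=x_{2k}\},\qquad S^-=\{\x\in I:x_1=\dots=x_k\}.$$
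Then
$$\frac{R_n(S)}{\psi_n}\to dw\,\frac{1+k^{-\gamma/2}}{2},\qquad
\frac{R_n^{add}(S)}{\psi_n}\to dw\,\Big(\frac{1+k^{-1/2}}{2}\Big)^{\gamma}.$$
\end{theorem}

By Theorem \ref{th2} and part (i), whenever $D_N(S;w,\gamma/2)$ stays away from zero,
$$\limsup_{n\to\infty}R_n^{add}(S)/R_n(S)\le2^{1/(2\beta+1)} .$$
Projecting a minimax estimator onto the additive functions would only give the bound 2. In part (ii), strict concavity shows that the limiting ratio exceeds one for every $k\ge2$. It tends to $2^{1-\gamma}=2^{1/(2\beta+1)}$ as $k\to\infty$. Thus the factor is sharp for every $\beta$, even for a uniform design and a union of two flat pieces.

The reason for the gap is that $S^+$ and $S^-$ call for different bandwidths for the same component at the same point. An additive estimator has to report a single value there.

\section{Application}

\subsection{Smooth sets}

Let $S=\Phi([0,1]^k)$, where $\Phi$ is $C^\infty$ in a neighbourhood of the cube. Let $r_\xi(A)$ be the rank of the vectors $\nabla\Phi_l(\xi)$, $l\in A$. The independence polytope of this matroid is
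$$P_\xi=\{t\in[0,1]^d:\ t(A)\le r_\xi(A)\mbox{ for all }A\}.$$

\begin{corollary}\label{cor}
For all $w$ and $p$ as in {\rm(\ref{D})},
$$\lim_{N\to\infty}D_N(S;w,p)=\sup_{\xi}\ \max_{t\in P_\xi}\ \sum_{l}w_l(\Phi_l(\xi))\,t_l^{\,p}.$$
For a finite union of such sets, the limit is the largest of their limits.
\end{corollary}

Along a curve on which no $\Phi_l'$ vanishes, the limit is $\max_{\x\in S}\|(w_l(x_l))_l\|_{1/(1-p)}$. The sum of the univariate constants is thus replaced by their Euclidean norm in Theorem \ref{th1}, and by their $\ell^{(2\beta+1)/(\beta+1)}$ norm in Theorem \ref{th2}. If $k\le d$, $r_\xi(A)=\min(|A|,k)$ and $w_l\equiv w$, the limit is $w\,k^pd^{1-p}$. The formula fails for $C^1$ maps, since a $C^1$ map of rank at most one can send a cube onto a square \cite{Kaufman}.

\subsection{Confidence bands}

In Theorem \ref{th1}, $E\widehat m_{add}=\sum_lK_h*m_l$ on $I$ for large $n$. The bias is therefore negligible if $m\in\mathcal F$, the moments of $K$ of orders $1,\dots,\beta_0$ vanish, and $nh^{2\beta+1}/\log n\to0$. Suppose this, and let $D_N(S;s,1/2)\to D>0$. Then the band
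$$\widehat m_{add}(\x)\pm cD\sqrt{2\log N/(nh)},\qquad\x\in S,$$
contains $m$ on $S$ with probability tending to one if $c>1$, and to zero if $c<1$. The $s_l$ may be replaced by uniformly consistent estimates, since (\ref{D}) is Lipschitz in the weights. For the $k$-dimensional surface above and equal constant $s_l$, the width is $\sqrt{k/d}$ times that obtained by adding the component bands as in \cite{Debbarh}.

\section{Proofs}

The letters $c,C$ denote constants that do not depend on $n$, $S$ or the choice of $m$ in $\mathcal F$. Expectations of suprema are outer expectations where necessary. Fix a compact interval $J'\subset(0,1)$ with $J$ in its interior.

\subsection{Four lemmas}

The first lemma is a simple form of the partition into uniform parts of \cite{Alon}. In Lemmas \ref{noise} and \ref{perc} we use first and second moments with one constraint for each set of coordinates. This idea comes from the nonhierarchical random energy model of \cite{BK}.

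\begin{lemma}\label{part}
$S$ can be split into at most $(\log N)^C$ Borel parts $S_j$, of diameter $o(1)$, with the following property. Put $r_j(A)=\log_N|\pi_A(S_j)|$, and define the convex set
$$\mathcal B_j=\Big\{z\in[0,1]^d:\sum_{l\in A}z_l^2\le r_j(A)\mbox{ for all }A\Big\}.$$
For any fixed $w$ and $p$, uniformly in $j$, $\x\in S_j$ and $z\in\mathcal B_j$,
$$\sum_lw_l(x_l)z_l^{2p}\le D_N(S;w,p)+o(1).$$
\end{lemma}

\noindent{\it Proof.} Divide the grid cubes meeting $S$ into $O(\log^dN)$ groups of diameter $O(1/\log N)$. Let $\mathcal C$ be one group. To each cube of $\mathcal C$ attach the integers $k_A$ such that its $\pi_A$-fibre in $\mathcal C$ has size in $[2^{k_A},2^{k_A+1})$. The family $(k_A)_A$ takes at most $\kappa=(1+d\log_2N)^{2^d}$ values. Let $\mathcal C'$ consist of the cubes with the most frequent value. Then $|\mathcal C'|\ge|\mathcal C|/\kappa$ and $|\pi_A\mathcal C'|\le2^{-k_A}|\mathcal C|$. So the uniform law on $\mathcal C'$ gives each $\pi_A$-fibre a mass at most $2\kappa/|\pi_A\mathcal C'|$.

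Take the points of $S$ in the cubes of $\mathcal C'$ as a part $S_j$, remove $\mathcal C'$, and repeat. The group is exhausted in $O(\kappa\log N)$ steps.

Let $\mu_j$ be uniform on a set containing one point of $S_j$ from each of its cubes. Put $\eta=\log_N(2\kappa)\to0$ and, for $z\in\mathcal B_j$, $t_l=(z_l^2-\eta)_+$. If $t(A)>0$, then $t(A)\le r_j(A)-\eta$. Hence $(\mu_j,t)$ is admissible, and the uniform continuity of $w$ gives the claim. $\square$

\medskip
Assume $(H.1)$ and $(K.1)$. Let $(\X_i,\zeta_i)$ be independent copies of $(\X,\zeta)$, where $\zeta\in\mathbb{R}^d$ may depend on $n$. Suppose that
\begin{equation}\label{zeta}
E(e^{c|\zeta|}\mid\X)\le C,\qquad f_l(u)E(\zeta_l^2\mid X_l=u)\to v_l^2(u)\ \mbox{ uniformly},
\end{equation}
with $v_l$ continuous and positive. For a function $U$ of $(\X,\zeta)$, write
$$\alpha(U)=(2nh\log N)^{-1/2}\sum_{i\le n}(U_i-EU).$$
For $u\in J'$, and $a$ in a fixed compact subinterval of $(0,\infty)$, set
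$$U_{l,u,a}=\frac{\zeta_l\,K((u-X_l)/(ah))}{\sqrt a\,v_l(u)\|K\|_2},\quad Z_l(u,a)=\alpha(U_{l,u,a}),\quad e_l(u)=\sup_a|Z_l(u,a)|.$$

\begin{lemma}\label{noise}
Fix $\delta>0$. Statement {\rm(a)} holds with probability $1-O(1/n)$. Statements {\rm(b)} and {\rm(c)} hold with probability $1-o(1)$.

{\rm(a)} $e_l(u)\le C$ for all $l$ and $u$.

{\rm(b)} $|Z_l(u,a)-Z_l(u',a')|\le\delta$ whenever $|u-u'|\le h/\log n$ and $|a-a'|\le1/\log n$.

{\rm(c)} For every $j$ and $\x\in S_j$, some $z\in\mathcal B_j$ satisfies $e_l(x_l)\le z_l+\delta$ for all $l$.
\end{lemma}

\noindent{\it Proof.} With probability $1-O(1/n)$, $\sum_i|\zeta_i|\le n^2$. On this event, by $(K.1)$, $v_l(u)Z_l(u,a)$ is within $o(1)$ of its value at the nearest point of a grid of polynomial size. We have $EU_{l,u,a}^2=(1+o(1))h$. The difference of two such variables, at distances of the order in (b), has second moment $o(h)$. Since $N\ge n^c$, Fact 1 and a union bound over grid points and pairs of grid points give (a) and (b).

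For (c), fix $A$, a unit vector $\lambda\in\mathbb{R}^A$ and points $(u_l,a_l)$, $l\in A$. Then
$$E\Big(\sum_{l\in A}\lambda_lU_{l,u_l,a_l}\Big)^2=(1+o(1))h,$$
because the cross terms are $O(h^2)$. Fact 1, applied over a fine finite net of unit vectors, gives, for large $n$ and all $r\in[0,d]$,
$$\PP\Big\{\sum_{l\in A}Z_l(u_l,a_l)^2>r+\delta^2/2\Big\}\le N^{-r-\delta^2/4}.$$
Use a grid of mesh $h/\log n$ in $u$ and $1/\log n$ in $a$. To approximate all $(x_l,a_l)_{l\in A}$ with $\x\in S_j$, we need $N^{r_j(A)+o(1)}$ tuples of grid points. Take $r=r_j(A)$ and sum over these tuples, over $A$ and over $j$. Together with (a), and (b) for a smaller $\delta$, this shows that with probability $1-o(1)$,
$$\sum_{l\in A}e_l(x_l)^2\le r_j(A)+\delta^2\quad\mbox{for all $A$, $j$ and $\x\in S_j$}.$$
Then $z_l=(e_l(x_l)^2-\delta^2)_+^{1/2}$ defines a point of $\mathcal B_j$. $\square$

\medskip
A {\it lattice} is a product $G=\prod_lG_l$, where $G_l$ is the intersection of $J'$ with an arithmetic progression of step $h\log n$. We call $(l,u)$, for $u\in G_l$, a {\it site}. For fixed $t\in[0,1]^d$, a sequence of probability measures $\nu$ on lattices is {\it $t$-spread} if
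$$\max_c\nu\{\uu:(u_l)_{l\in A}=c\}\le N^{-t(A)+o(1)}\quad\mbox{for all }A.$$

\begin{lemma}\label{sites}
Every subsequence has a further subsequence along which $D_N(S;w,p)$ has a limit $D$ and the following holds. There are a fixed $t$ and a $t$-spread $\nu$ such that each $\uu$ in the support of $\nu$ is within $h/\log n$, in every coordinate, of a point $\x(\uu)\in S$, and satisfies $\sum_lw_l(u_l)t_l^p\ge D-o(1)$.
\end{lemma}

\noindent{\it Proof.} Choose $(\mu,t^{(n)})$ within $1/\log n$ of the supremum in (\ref{D}). Pass to a subsequence along which $t^{(n)}\to t$ and $D_N\to D$. The integrand in (\ref{D}) is bounded, so it exceeds $D_N-2/\log n$ on a set of mass at least $c/\log n$. Shift the $d$ progressions independently and uniformly. A given point of $S$ is then within $h/\log n$ of $G$ with probability $(2/\log^2n)^d$. For some shift, the points with both properties therefore have mass $N^{-o(1)}$. Condition $\mu$ on these points and move each to the nearest point of $G$. The resulting measure is $t$-spread, because an interval of length $2h/\log n$ meets at most two of the $N$ intervals. $\square$

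\begin{lemma}\label{perc}
Let $\nu$ be $t$-spread, and attach independent events $E_{l,u}$ to the sites used by its support. Suppose that $\PP(E_{l,u})\ge N^{-t_l+\eta}$ when $t_l>0$, for a fixed $\eta>0$, and that $\min_u\PP(E_{l,u})\to1$ when $t_l=0$. Then, with probability tending to one, $\bigcap_lE_{l,u_l}$ occurs for some $\uu$ in the support of $\nu$.
\end{lemma}

\noindent{\it Proof.} The variable $W=\int\prod_l\{{\bf 1}_{E_{l,u_l}}/\PP(E_{l,u_l})\}\,d\nu$ has mean one, and
$$EW^2=\iint\prod_{l:\,u_l=u_l'}\PP(E_{l,u_l})^{-1}\,d\nu(\uu)\,d\nu(\uu').$$
Consider the pairs that agree exactly on $A$. If $t(A)=0$, the integrand is $1+o(1)$. Otherwise their contribution is at most $N^{-t(A)+o(1)}N^{t(A)-\eta}\to0$. So ${\rm Var}\,W\to0$ and $\PP(W>0)\to1$. $\square$

\subsection{Proof of Theorem \ref{th1}}

Take $\zeta_l=Yf(\X)^{-1}\prod_{j\ne l}\int K_h(y-X_j)q_j(y)\,dy$. Then (\ref{zeta}) holds with $v_l=s_l/\|K\|_2$. The variance of $\int\widehat m_nq$ is $O(1/n)$. Hence, uniformly on $I$,
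\begin{equation}\label{expansion}
\sqrt{\frac{nh}{2\log N}}\{\widehat m_{add}(\x)-E\widehat m_{add}(\x)\}=\sum_ls_l(x_l)Z_l(x_l,1)+o_P(1).
\end{equation}
Since $\zeta$ may be replaced by $-\zeta$, we treat only the sign $+$.

\subsubsection{Upper bound part}

By Lemmas \ref{part} and \ref{noise}(c), the supremum of (\ref{expansion}) over $S$ is at most $D_N(S;s,1/2)+o_P(1)$.

\subsubsection{Lower bound part}

Apply Lemma \ref{sites} with weights $s$ and $p=1/2$. Let $K$ vanish outside $[-b,b]$. For each site, put
$$U'_{l,u}=U_{l,u,1}\,{\bf 1}\{{\rm dist}(X_j,G_j)>bh\mbox{ for all }j\ne l\}.$$
These variables are supported on disjoint sets of values of $\X$. Also $E(U_{l,u,1}-U'_{l,u})^2=O(h/\log n)$, so Fact 1 gives $\max_{l,u}|Z_l(u,1)-\alpha(U'_{l,u})|=o_P(1)$.

Extend the sample to an infinite sequence. Let $\Pi$ be an independent Poisson variable of mean $n$, and put
$$\alpha^*(U)=(2nh\log N)^{-1/2}\Big(\sum_{i\le\Pi}U_i-nEU\Big).$$
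The variables $\alpha^*(U'_{l,u})$ are independent. Before normalization, the difference between $\alpha^*(U'_{l,u})$ and $\alpha(U'_{l,u})$ consists of a centred sum of $|\Pi-n|$ terms and of $(\Pi-n)EU'_{l,u}=O_P(\sqrt n\,h)$. Applying Fact 1 conditionally on $\Pi$, on the event $|\Pi-n|\le n^{2/3}$, we get $\max_{l,u}|\alpha^*(U'_{l,u})-\alpha(U'_{l,u})|=o_P(1)$.

For small $\delta>0$, let $E_{l,u}=\{\alpha^*(U'_{l,u})>\sqrt{t_l}-\delta\}$. These events satisfy the assumptions of Lemma \ref{perc}, by Fact 1 when $t_l>0$ and by Chebyshev's inequality when $t_l=0$. Take the point $\uu$ given by that lemma, and pass to $\x(\uu)$ by Lemma \ref{noise}(b). With probability tending to one, (\ref{expansion}) is at least $D-C\delta$ there. Since $\delta$ and the initial subsequence are arbitrary, the theorem follows. $\square$

\subsection{Proof of Theorem \ref{th2}}

From now on $K$ is the kernel of Fact 2. Write
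$$a_l(u,y)=\Big(\frac{y\,\tau_l(u)}{L_l}\Big)^{2/(2\beta+1)},\qquad\Lambda(y,e)=(1-\gamma)y^\gamma+\gamma y^{\gamma-1}e .$$
Thus $\Lambda(y,\cdot)$ is the tangent to $e\mapsto e^\gamma$ at $y$.

\subsubsection{Upper bound part}

Fix $\delta\in(0,1/2)$. We first remove the influence of the other components by a pilot estimate, in the spirit of \cite{HKM}.

\medskip\noindent{\bf Part 1.} Put $n_0=\lceil n/\sqrt{\log n}\,\rceil$ and $\varepsilon_n=n_0^{-\beta/(2\beta+1)}=o(\psi_n)$. By the classical entropy bound for H\"older balls, $\mathcal F$ has a uniform $\varepsilon_n$-net of log-cardinality $O(\varepsilon_n^{-1/\beta})=O(n_0\varepsilon_n^2)$. Let $\widetilde m=\sum_l\widetilde m_l$ be the least squares estimator over this net, based on the first $n_0$ observations.

The variable $(Y-g(\X))^2-(Y-m(\X))^2$ has mean $\|g-m\|_{L^2(f)}^2$, and it satisfies Bernstein's moment condition with a variance factor of the same order. With probability $1-O(1/n)$, its empirical mean is therefore within $\frac12\|g-m\|^2_{L^2(f)}+C\varepsilon_n^2$ of its mean for every $g$ in the net. Hence $\|\widetilde m-m\|_2\le C\varepsilon_n$. We condition on such a pilot sample. The class $\mathcal F$ is equicontinuous, so also $\|\widetilde m-m\|_\infty=o(1)$.

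Put $c_l=\int_0^1(m_l-\widetilde m_l)$ and $\theta_l=m_l-c_l+d^{-1}\sum_jc_j$. Then $\sum_l\theta_l=m$ and $|\theta_l|\le5M$. Centred functions of different coordinates are orthogonal for Lebesgue measure, so $\|\theta_l-\widetilde m_l\|_2\le C\varepsilon_n$.

For $u\in J$, $y\in[\delta,2]$ and $a=a_l(u,y)$, let $T_l(u,y)$ be the truncation to $[-5M,5M]$ of
$$K_{ah}*\widetilde m_l(u)+\frac1{n-n_0}\sum_{i>n_0}K_{ah}(u-X_{i,l})\,\frac{Y_i-\widetilde m(\X_i)}{f_l(X_{i,l})}.$$
By $(F.1)$, the conditional mean of this expression is $K_{ah}*\theta_l(u)+O(\varepsilon_n)$. By Fact 2,
$$|K_{ah}*\theta_l(u)-\theta_l(u)|\le(1-\gamma)\varphi(0)L_l(ah)^\beta=\psi_nw_l(u)(1-\gamma)y^\gamma .$$
Apply Lemma \ref{noise} to the last $n-n_0$ observations, with $\zeta_l=(Y-\widetilde m(\X))/f_l(X_l)$ and $v_l^2=\sigma^2/f_l$. The centred part of the expression is at most
$$(1+o(1))\,\psi_n\|K\|_2\,\tau_l(u)a^{-1/2}e_l(u)=(1+o(1))\,\psi_nw_l(u)\,\gamma y^{\gamma-1}e_l(u)$$
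in absolute value. So, with probability $1-O(1/n)$, the $e_l$ are bounded by a constant and
\begin{equation}\label{basic}
|T_l(u,y)-\theta_l(u)|\le\psi_nw_l(u)\,\Lambda(y,e_l(u)+\delta)\quad\mbox{for all }l,u,y.
\end{equation}
All these estimates are uniform in $m\in\mathcal F$.

\medskip\noindent{\bf Part 2.} For each part $S_j$, choose $\x^j\in S_j$. Let $z^j$ maximize
$$F_j(z)=\sum_lw_l(x^j_l)(z_l+2\delta)^\gamma$$
over $\mathcal B_j$, and define
$$\widehat m(\x)=\sum_lT_l(x_l,z_l^j+2\delta),\qquad\x\in S_j.$$
Suppose that (\ref{basic}) and Lemma \ref{noise}(c) hold, and let $z\in\mathcal B_j$ correspond to $\x\in S_j$. Then
\begin{align*}
\psi_n^{-1}|\widehat m(\x)-m(\x)|&\le\sum_lw_l(x_l^j)\Lambda(z_l^j+2\delta,z_l+2\delta)+o(1)\\
&=F_j(z^j)+\nabla F_j(z^j)\cdot(z-z^j)+o(1).
\end{align*}
The gradient term is nonpositive because $\mathcal B_j$ is convex. By Lemma \ref{part},
$$F_j(z^j)\le D_N(S;w,\gamma/2)+(2\delta)^\gamma\sum_l\|w_l\|_\infty+o(1).$$
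The error is $O(\psi_n)$ with probability $1-O(1/n)$, and it is always bounded. The exceptional events therefore contribute $o(\psi_n)$ to the risk. Letting $\delta\to0$ gives the upper bound.

\subsubsection{Lower bound part}

The next lemma gives a prior under which every sizeable set chosen from the data contains a point where $m$ is extreme. It allows different measures for the two signs, as Theorem \ref{th3} will require.

\begin{lemma}\label{prior}
Let $\nu^+$ and $\nu^-$ be $t^+$-spread and $t^-$-spread on the same lattice $G$, where $t^+$ and $t^-$ have the same zero coordinates. Fix $\delta\in(0,1)$ and put
$$z_l=(1-\delta)\frac{\sqrt{t_l^+}+\sqrt{t_l^-}}2,\qquad V(\uu)=\psi_n\sum_lw_l(u_l)z_l^\gamma .$$
For large $n$ there is a prior on $\mathcal F$ with the following properties.

{\rm(a)} $|m|\le V$ on $G$, and $m$ varies by $o(\psi_n)$ over distances $O(h/\log n)$.

{\rm(b)} Let a sign $\omega$ and a set $Q\subset G$ be chosen from the sample by any rule. The probability that $\nu^\omega(Q)\ge\delta/3$ while no $\uu\in Q$ satisfies $m(\uu)=\omega V(\uu)$ tends to zero.
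\end{lemma}

\noindent{\it Proof.} If $z_l=0$, take $m_l=0$ and disregard the sites of that coordinate. For every other site, let $a=a_l(u,z_l)$ and
$$g_{l,u}(v)=L_l(ah)^\beta\varphi\Big(\frac{v-u}{ah}\Big).$$
Then $g_{l,u}\in\Sigma(\beta,L_l)$, and
\begin{equation}\label{bump}
g_{l,u}(u)=\psi_nw_l(u)z_l^\gamma,\qquad n\sigma^{-2}f_l(u)\|g_{l,u}\|_2^2=(2z_l^2+o(1))\log N.
\end{equation}
Define $\rho_l\in(-1,1)$ by $(1\mp\rho_l)z_l=(1-\delta)\sqrt{t_l^\pm}$. Let the $\vartheta_{l,u}$ be independent, equal to $1$ and to $-1$ with probability $1/\log n$ each, and equal to $\rho_l$ otherwise. Put $m_l=\sum_u\vartheta_{l,u}g_{l,u}$.

The supports of the bumps are at least $\frac12h\log n$ apart, and their derivatives of order $\beta_0$ are $O(h^{\beta-\beta_0})$. So $m\in\mathcal F$ for large $n$. Property (a) follows from (\ref{bump}) and the uniform continuity of $\varphi$.

We now enlarge the data so that the posterior becomes a product. Let $k_i\le d$ be the number of sites with $g_{l,u}(X_{i,l})\ne0$. If $k_i\ge1$, realize $Y_i$ as the sum, over these sites, of the variables
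$$\vartheta_{l,u}\,g_{l,u}(X_{i,l})+\sigma k_i^{-1/2}\epsilon_{i,l},$$
where the $\epsilon_{i,l}$ are independent standard normal variables. This leaves the law of the sample unchanged. Let $\mathcal O$ consist of the sample and all these summands. Given the design, the likelihood of $\mathcal O$ factorizes over the sites. Hence the $\vartheta_{l,u}$ are independent given $\mathcal O$.

The information at a site is $\mathcal I=\sigma^{-2}\sum_ik_i\,g_{l,u}(X_{i,l})^2$. Given $X_{i,l}$, the probability that another coordinate of $\X_i$ lies in the support of a bump is $O(1/\log n)$. So (\ref{bump}) gives $E\mathcal I=(2z_l^2+o(1))\log N$. Also ${\rm Var}\,\mathcal I=O(nh\psi_n^4)=o(1)$.

Suppose that $\vartheta_{l,u}=\rho_l$, which has probability $1-o(1)$. Given the design, the log-likelihood ratio of $\pm1$ against $\rho_l$ is then normal, with mean $-(1\mp\rho_l)^2\mathcal I/2$ and variance $(1\mp\rho_l)^2\mathcal I$. It therefore equals $-\{(1-\delta)^2t_l^\pm+o_P(1)\}\log N$. By Bayes' formula, there is a fixed $\eta>0$ such that
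\begin{equation}\label{amb}
\PP(\vartheta_{l,u}=\pm1\mid\mathcal O)\ge N^{-t_l^\pm+\eta}\quad\mbox{for both signs}
\end{equation}
with probability $1-o(1)$, uniformly over the sites.

Let $G'$ be the set of $\uu\in G$ all of whose sites satisfy (\ref{amb}). Markov's inequality gives $\nu^\pm(G')\to1$ in probability. Condition on a value of $\mathcal O$ for which $\nu^\omega(Q\cap G')\ge\delta/6$. The measure $\nu^\omega$ conditioned on $Q\cap G'$ is $t^\omega$-spread, with a remainder that does not depend on $\mathcal O$. Apply Lemma \ref{perc} under the posterior, with $E_{l,u}=\{\vartheta_{l,u}=\omega\}$, and with the sure event when $z_l=0$. This proves (b). $\square$

\medskip
To finish the proof of Theorem \ref{th2}, apply Lemma \ref{sites} with $p=\gamma/2$, and then Lemma \ref{prior} with $\nu^+=\nu^-=\nu$. On the support of $\nu$ we have $V\ge\psi_n\{(1-\delta)^\gamma D-o(1)\}$. Given any estimator $\widehat m$, choose $\omega$ so that
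$$Q=\{\uu\in{\rm supp}\,\nu:\ \omega\,\widehat m(\x(\uu))\le0\}$$
has mass at least $1/2$. With probability tending to one, some $\uu\in Q$ has $m(\uu)=\omega V(\uu)$. The error at $\x(\uu)$ is then at least $V(\uu)-o(\psi_n)$. So the Bayes risk, and hence the maximal risk, is at least $\psi_n\{(1-\delta)^\gamma D-o(1)\}$. Since $\delta$ and the initial subsequence are arbitrary, the proof is complete. $\square$

\subsection{Proof of Corollary \ref{cor}}

Fix $\xi$ and $t\in P_\xi$. Let $\mu$ be the image under $\Phi$ of normalized Lebesgue measure on a small neighbourhood of $\xi$ in the cube. By the implicit function theorem, $\mu\{\pi_A=c\}=O(N^{-r_\xi(A)})$. Hence $(\mu,((t_l-\delta)_+)_l)$ is admissible for large $N$. Shrinking $\delta$ and the neighbourhood gives the lower bound.

Conversely, split the cube into finitely many sets $W$, on each of which $r_\xi$ is a fixed function $r$ and every $w_l\circ\Phi_l$ varies by at most $\delta$. By Fact 3, $\pi_A$ takes at most $N^{r(A)+o(1)}$ values on the closure of $\Phi(W)$. If an admissible pair $(\mu,t)$ gives this closure a mass at least $1/\log N$, then $t(A)\le r(A)+o(1)$ for all $A$. On that closure, the integrand in (\ref{D}) is then at most the claimed limit plus $d\delta+o(1)$. The other closures have total mass $o(1)$. This gives the upper bound, and the same argument applies to finite unions. $\square$

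\subsection{Proof of Theorem \ref{th3}}

\subsubsection{Upper bound part}

We combine the estimators $T_l(u,y)$ by intersecting intervals, a device familiar from adaptive estimation \cite{GN}. Fix $\delta\in(0,1/2)$, $l$ and $u\in J$. Call $(\theta,e)\in\mathbb{R}\times[\delta,2]$ {\it compatible} if
$$|T_l(u,y)-\theta|\le\psi_nw_l(u)\Lambda(y,e)\quad\mbox{for all }y\in[\delta,2].$$
For two compatible pairs, the choice $y=(e+e')/2$ gives
$$|\theta-\theta'|\le2\psi_nw_l(u)\Big(\frac{e+e'}2\Big)^\gamma\le2^{1-\gamma}\psi_nw_l(u)\,(e^\gamma+e'^\gamma).$$
So the closed intervals with centre $\theta$ and radius $2^{1-\gamma}\psi_nw_l(u)e^\gamma$, indexed by the compatible pairs, meet pairwise. Let $m_l^*(u)$ be the infimum of their right endpoints. It lies in all of them. If there is no compatible pair, put $m_l^*(u)=T_l(u,1)$. The estimator $m^*=\sum_lm_l^*$ is additive and does not involve $S$.

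Suppose that (\ref{basic}) and Lemma \ref{noise}(c) hold, and let $z\in\mathcal B_j$ correspond to $\x\in S_j$. Then $(\theta_l(x_l),z_l+2\delta)$ is compatible at $x_l$. By Lemma \ref{part},
\begin{align*}
|m^*(\x)-m(\x)|&\le2^{1-\gamma}\psi_n\sum_lw_l(x_l)(z_l+2\delta)^\gamma\\
&\le2^{1-\gamma}\psi_n\Big\{D_N(S;w,\gamma/2)+(2\delta)^\gamma\sum_l\|w_l\|_\infty+o(1)\Big\}.
\end{align*}
We always have $|m^*_l(u)-T_l(u,1)|\le C\psi_n$, so the exceptional events again contribute $o(\psi_n)$. The remainders are uniform in $S$. We may therefore let $\delta=\delta_n\to0$ slowly, independently of $S$. This proves (i).

In the setting of (ii), Corollary \ref{cor} gives $D_N(S;1,p)\to k+k^{1-p}$. The limit of $R_n(S)/\psi_n$ follows from Theorem \ref{th2}.

Next put $y=(1+k^{-1/2})/2$, and consider the additive estimator $\sum_lT_l(x_l,y)$. By Lemma \ref{part} with $p=1/2$, every $z\in\mathcal B_j$ satisfies $\sum_lz_l\le k+\sqrt k+o(1)=dy+o(1)$. On the same events as above, the error on $S$ is at most
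$$\psi_nw\sum_l\Lambda(y,z_l+2\delta)\le\psi_n\,dw\{y^\gamma+2\gamma y^{\gamma-1}\delta+o(1)\}.$$
Hence $\limsup R_n^{add}(S)/\psi_n\le dw\,y^\gamma$.

\subsubsection{Lower bound part}

Take $G_1=\dots=G_d$, and let $\nu^\pm$ be uniform on $G\cap S^\pm$. Since $|G_1\cap J|=N^{1-o(1)}$, the measure $\nu^\pm$ is $t^\pm$-spread for
$$t^+=(1,\dots,1,\tfrac1k,\dots,\tfrac1k),\qquad t^-=(\tfrac1k,\dots,\tfrac1k,1,\dots,1).$$
In Lemma \ref{prior}, every $z_l$ equals $(1-\delta)y$. So $V=\psi_n\,dw(1-\delta)^\gamma y^\gamma$ is constant.

All the one-dimensional marginals of $\nu^+$ and $\nu^-$ are uniform on $G_1\cap J$. Every additive estimator $\widehat m$ therefore satisfies, for every sample,
$$\int\widehat m\,d\nu^+=\int\widehat m\,d\nu^- .$$
This is the only use of additivity. Choose the sign $\omega$ so that $\omega$ times this common value is nonpositive.

If $\omega\widehat m<-2V$ somewhere on $G\cap S^\omega$, the error is at least $V$, because $|m|\le V$ on $G$. Otherwise $\omega\widehat m+2V$ is nonnegative on $G\cap S^\omega$, and its $\nu^\omega$-mean is at most $2V$. By Markov's inequality, the set
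$$Q=\{\uu\in G\cap S^\omega:\ \omega\widehat m(\uu)\le\delta V\}$$
then has $\nu^\omega(Q)\ge\delta/(2+\delta)\ge\delta/3$. By Lemma \ref{prior}, outside an event of probability $o(1)$, some $\uu\in Q$ has $\omega m(\uu)=V$.

In both cases the error is at least $(1-\delta)V$. Hence
$$\liminf_{n\to\infty}R_n^{add}(S)/\psi_n\ge(1-\delta)^{1+\gamma}\,dw\,y^\gamma ,$$
and letting $\delta\to0$ proves (ii). $\square$

\section{Appendix}

The proofs use the following three known results.

\medskip\noindent{\bf Fact 1} (moderate deviations). Assume $(H.1)$ and (\ref{zeta}). Let $|U|\le C|\zeta|{\bf 1}\{\X\in B\}$, where $\PP(\X\in B)=O(h)$, and fix $z,v>0$. If $n'\le n$ and $n'EU^2\le(v+o(1))nh$, then
$$\PP\Big\{\Big|\sum_{i\le n'}(U_i-EU)\Big|>z\sqrt{2nh\log N}\Big\}\le N^{-z^2/v+o(1)} ,$$
uniformly for $z$ in compact subsets of $(0,\infty)$. If $EU^2=(1+o(1))h$, then $\PP\{\alpha^*(U)>z\}=N^{-z^2+o(1)}$.

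Indeed, for $\lambda=O(\sqrt{\log N/(nh)})$,
$$E(e^{\lambda U}-1-\lambda U)=\tfrac12\lambda^2\{EU^2+O(|\lambda|h)\}.$$
This quantity bounds $\log Ee^{\lambda(U-EU)}$, so Chernoff's inequality gives the first statement. Multiplied by $n$, it is the log-Laplace transform of the centred Poisson sum, so the G\"artner--Ellis theorem gives the second.

\medskip\noindent{\bf Fact 2} (optimal recovery, \cite{Donoho,Leonov1,Leonov2}; see also the appendix of the arXiv version of \cite{Gaiffas}). The maximum of $g(0)$ over $g\in\Sigma(\beta,1)$ on $\mathbb{R}$ with $\|g\|_2\le1$ is attained by an even, compactly supported function $\varphi$ with $\|\varphi\|_2=1$. The kernel $K=\varphi/\int\varphi$ satisfies
$$\varphi(0)=b_K+\|K\|_2,\qquad\mbox{where}\quad b_K=\sup_{g\in\Sigma(\beta,1)}\Big|\int Kg-g(0)\Big| .$$
Testing $K$ on the functions $c^\beta\varphi(\cdot/c)$ gives $\varphi(0)y^\gamma\le b_K+y\|K\|_2$ for all $y>0$, with equality at $y=1$. Hence
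$$\|K\|_2=\gamma\varphi(0),\qquad b_K=(1-\gamma)\varphi(0).$$
A function in $\Sigma(\beta,L)$ on $[0,1]$ extends to $\mathbb{R}$ with the same $L$, by keeping its derivative of order $\beta_0$ constant on each side of the interval.

\medskip\noindent{\bf Fact 3} (\cite{Yomdin}). Let $\Psi$ be a $C^s$ map from a closed $k$-dimensional ball to a Euclidean space. The image of $\{{\rm rank}\,D\Psi\le r\}$ has upper box dimension at most $r+(k-r)/s$. For a $C^\infty$ map, this dimension is therefore at most $r$.

\begin{thebibliography}{99}
\small
\bibitem{Alon} Alon, N., Newman, I., Shen, A., Tardos, G. and Vereshchagin, N. (2007). Partitioning multi-dimensional sets in a small number of ``uniform'' parts. {\it European J. Combin.} 28, 134--144.
\bibitem{Bertin} Bertin, K. (2004). Asymptotically exact minimax estimation in sup-norm for anisotropic H\"older classes. {\it Bernoulli} 10, 873--888.
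\bibitem{BertinThesis} Bertin, K. (2004). {\it Estimation asymptotiquement exacte en norme sup de fonctions multidimensionnelles}. Thesis, Universit\'e Paris 6.
\bibitem{BK} Bolthausen, E. and Kistler, N. (2006). On a nonhierarchical version of the generalized random energy model. {\it Ann. Appl. Probab.} 16, 1--14.
\bibitem{Debbarh} Debbarh, M. (2007). Some uniform limit results in additive regression model. arXiv preprint.
\bibitem{DM} Deheuvels, P. and Mason, D. M. (2004). General asymptotic confidence bands based on kernel-type function estimators. {\it Stat. Inference Stoch. Process.} 7, 225--277.
\bibitem{Donoho} Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. {\it Probab. Theory Related Fields} 99, 145--170.
\bibitem{EM} Einmahl, U. and Mason, D. M. (2000). An empirical process approach to the uniform consistency of kernel-type function estimators. {\it J. Theoret. Probab.} 13, 1--37.
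\bibitem{FGL} Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.
\bibitem{Gaiffas} Ga\"iffas, S. (2005). Sharp estimation in sup norm with random design. arXiv:math/0509634.
\bibitem{GN} Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. {\it Math. Methods Statist.} 6, 135--170.
\bibitem{HKM} Horowitz, J., Klemel\"a, J. and Mammen, E. (2006). Optimal estimation in additive regression models. {\it Bernoulli} 12, 271--298.
\bibitem{JMR} Jirak, M., Meister, A. and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.
\bibitem{Kaufman} Kaufman, R. (1979). A singular map of a cube onto a square. {\it J. Differential Geom.} 14, 593--594.
\bibitem{KPX} Khoshnevisan, D., Peres, Y. and Xiao, Y. (2000). Limsup random fractals. {\it Electron. J. Probab.} 5.
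\bibitem{KC} Kim, D. and Choi, C. (2026). Simultaneous inference for additive regression. arXiv:2610.41442.
\bibitem{Korostelev} Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to an exact constant. {\it Theory Probab. Appl.} 38, 737--743.
\bibitem{Leonov1} Leonov, S. L. (1997). On the solution of an optimal recovery problem and its applications in nonparametric regression. {\it Math. Methods Statist.} 6, 476--490.
\bibitem{Leonov2} Leonov, S. L. (1999). Remarks on extremal problems in nonparametric curve estimation. {\it Statist. Probab. Lett.} 43, 169--178.
\bibitem{LN} Linton, O. and Nielsen, J. P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. {\it Biometrika} 82, 93--100.
\bibitem{MLN} Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. {\it Ann. Statist.} 27, 1443--1490.
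\bibitem{Stone} Stone, C. J. (1985). Additive regression and other nonparametric models. {\it Ann. Statist.} 13, 689--705.
\bibitem{Yomdin} Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. {\it Math. Ann.} 264, 495--515.
\end{thebibliography}

\end{document}
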